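\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Who Is Over-selected under Differential Feature Under-reporting?\\
A Complete Gaussian Criterion and Sharp Bounds on Turning Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Administrative records often show a zero where a value was never collected, and they do so more often for some groups than for others. Akpinar, Lipton and Chouldechova determined which group a linear risk score over-selects when one feature is under-reported and both groups share a Gaussian feature distribution. In that setting the disparity changes direction at most once as the threshold moves. In this work, we allow any number $k$ of under-reported features, arbitrary dependence between their reporting indicators, and group-dependent means and covariances. We give an explicit necessary and sufficient condition for over-selection at high thresholds, and extend its leading term to non-Gaussian features. We then show that the maximum number of changes of direction is exactly $2^{k+1}-3$ for a shared feature distribution, exactly $2^{k+1}-1$ when distributions may differ and one group is fully reported, and $2^{\Theta(k)}$ in general. Deciding which group is over-selected at high thresholds is NP-hard. Our results also show that the one-feature conclusion can be reversed by an arbitrarily small difference in group means.
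\end{abstract}

\section{Introduction}

Public agencies use risk scores to decide whom to screen, audit or assist. Their data typically record the use of publicly funded services, so a person who paid for a service privately looks like a person who never used it. Akpinar, Lipton and Chouldechova \cite{ALC} call this \emph{differential feature under-reporting}. They measure its effect by the excess selection rate: the change in a group's selection rate when a fixed share of the population is selected using recorded features in place of true ones.

Their main result \cite[Proposition 6 and Corollary 7]{ALC} concerns one under-reported feature and a Gaussian feature vector that is independent of group membership. The group with more under-reporting is over-selected at high thresholds if incomplete records have the larger prediction variance, and under-selected if they have the smaller one. Below a single turning point, the roles are exchanged. The applications that motivate the model go beyond these assumptions. Many fields are affected at once, and the groups differ in their true features. The authors point out that, already for group-dependent Gaussians, the selection threshold has no closed form and the sign of the excess selection rate is often intractable. They study that case by experiment.

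We analyze the Gaussian model with both restrictions removed. First, we eliminate the unknown threshold by comparing quantiles within each group. This leads to a complete criterion for over-selection at high thresholds (Theorem~\ref{thm:main}). The criterion contains that of \cite{ALC}, and its leading term extends to other light-tailed and heavy-tailed distributions. We then consider all thresholds and bound the number of turning points (Theorem~\ref{thm:turn}). The bounds are exact for a shared feature distribution, as in the theory of \cite{ALC}, and for one fully reported group, as in its experiments. Lastly, we show that no polynomial-time criterion exists for many features unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{prop:hard}). All proofs are in Appendix~\ref{app:proofs}.

\section{Background and related work}

\paragraph{Under-reporting and prediction}
The closest work is \cite{ALC}, whose model and fairness metric we adopt. We know of no extension of its over-selection criterion to several features or to group-dependent distributions. Zhou et al.\ \cite{Zhou} study under-reporting rates that shift between domains, and Ayme et al.\ \cite{Ayme} relate zero imputation to ridge regularization. Both concern prediction error. Jeanselme et al.\ \cite{Jeanselme} study the fairness of imputation when missing entries are marked.

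\paragraph{Additive noise and fairness}
The idea that a difference in score variance produces a disparity in the tails goes back to the theory of statistical discrimination \cite{Phelps,Aigner}. Emelianov et al.\ \cite{Emelianov} allow group-dependent Gaussian quality and noise, and find one cutoff in the selection budget at which the under-represented group changes. Khani and Liang \cite{Khani} show how feature noise and differences in group moments combine to produce loss discrepancies. Under additive Gaussian noise, each group's score remains Gaussian. Under-reporting makes it a mixture with up to $2^k$ components.

\paragraph{Quantile comparisons and zero counting}
Our within-group quantile map is Doksum's shift function \cite{Doksum}, up to adding the identity. The heavy-tailed case of Proposition~\ref{prop:tails} is a quantile form of Breiman's lemma \cite{Breiman}. Our two linear upper bounds on turning points follow quickly from a theorem of Kalai, Moitra and Valiant \cite{KMV}. The new step there is to attain the bounds with mixtures that arise from masking the inputs of a least squares model. Our general upper bound uses repeated applications of Rolle's theorem, in the spirit of Khovanskii \cite{Khovanskii}, and the Wronskian method of \cite{VP,KPT}. The hardness proof uses the standard quadratic formulation of independent set \cite{BH}.

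\section{Problem setup}\label{sec:setup}

\paragraph{Setting}
Let $G\in\{0,1\}$ denote the group, with $r_g=P(G=g)>0$. The true features satisfy $Z\mid G=g\sim\mathcal N(\mu_g,\Sigma_g)$ in $\R^d$ with $\Sigma_g$ positive definite. The outcome is $Y=\alpha+\beta^TZ$ with $\beta\ne0$. We observe $X=Z\odot\xi$, where $\odot$ is the entrywise product and the \emph{reporting pattern} $\xi\in\{0,1\}^d$ is independent of $Z$ given $G$. The laws $p_g(s)=P(\xi=s\mid G=g)$ are arbitrary, provided every feature is reported with positive probability in the population.

Only the first $k\ge1$ features can be under-reported. We write $N$ for the number of patterns that occur in the population and assume $N\ge2$, so that $2\le N\le2^k$. We speak of \emph{independent reporting} if, given $G=g$, the $\xi_j$ are independent with means $m_j^g$. A group is \emph{fully reported} if its only pattern is the all-ones vector $\mathbf 1$.

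\paragraph{Estimation and prediction}
The covariance matrix $\Sigma_X$ is positive definite, and population least squares gives the score $\hat Y=\hat\alpha+\hat\beta^TX$ with
\begin{equation}\label{eq:ols}
\hat\beta=\Sigma_X^{-1}\Sigma_{XZ}\beta,\qquad \hat\alpha=\mathbb E[Y]-\hat\beta^T\mathbb E[X].
\end{equation}
Least squares on $Z$ returns $Y$ itself. In group $g$, the outcome is $\mathcal N(\nu_g,\tau_g^2)$, and the score of a record with pattern $s$ is $\mathcal N(a_{g,s},\sigma_{g,s}^2)$, where
\begin{align*}
\nu_g&=\alpha+\beta^T\mu_g, & \tau_g^2&=\beta^T\Sigma_g\beta,\\
a_{g,s}&=\hat\alpha+(s\odot\hat\beta)^T\mu_g, & \sigma_{g,s}^2&=(s\odot\hat\beta)^T\Sigma_g(s\odot\hat\beta).
\end{align*}
We assume $s\odot\hat\beta\neq0$ for every pattern that occurs, so that scores have no atoms. This is implicit in \cite{ALC}, and it holds if some always-reported feature has a nonzero fitted coefficient. Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. The survival functions of $Y$ and $\hat Y$ in group $g$ are
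\[
R_g(y)=\bar\Phi\Big(\frac{y-\nu_g}{\tau_g}\Big),\qquad
S_g(t)=\sum_s p_g(s)\,\bar\Phi\Big(\frac{t-a_{g,s}}{\sigma_{g,s}}\Big).
\]
Sums and maxima for group $g$ always run over patterns with $p_g(s)>0$.

\paragraph{Excess selection rates}
For an overall selection rate $C\in(0,1)$, the thresholds $y'$ and $\tilde y$ are defined by $\sum_gr_gR_g(y')=C=\sum_gr_gS_g(\tilde y)$.

\begin{definition}[Excess selection rate, after \cite{ALC}]
The excess selection rate of group $g$ is $\Delta(g,C)=S_g(\tilde y)-R_g(y')$. The group is \emph{over-selected} if this is positive and \emph{under-selected} if it is negative. A statement holds \emph{at high thresholds} if it holds for all sufficiently small $C>0$.
\end{definition}

Since $r_0\Delta(0,C)+r_1\Delta(1,C)=0$, it suffices to study group 0. The number of \emph{sign changes} of a function $F$ is the supremum of all $n$ for which there are $t_0<\dots<t_n$ with $F(t_{i-1})F(t_i)<0$ for every $i$. The number of \emph{turning points} is the number of sign changes of $C\mapsto\Delta(0,C)$.

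\section{Impact on selection rates at high thresholds}\label{sec:high}

\paragraph{Removing the threshold}
Define $T_g=S_g^{-1}\circ R_g$. Thus $T_g(y)$ is the score cutoff that selects the same share of group $g$ as the outcome cutoff $y$. The group that can keep its share at the higher cutoff is the one that gains.

\begin{lemma}[Within-group comparison]\label{lem:compare}
Let $R_g$ and $S_g$ be any decreasing bijections $\R\to(0,1)$, and put $D=S_0-R_0\circ T_1^{-1}$. For every $C\in(0,1)$,
\[
\sign\Delta(0,C)=\sign\big(T_0(y')-T_1(y')\big)=\sign D\big(T_1(y')\big).
\]
In particular, the number of turning points equals the number of sign changes of $D$.
\end{lemma}

In the Gaussian model,
\begin{equation}\label{eq:D}
D=S_0-\bar\Phi(A+Bh),\qquad h=\bar\Phi^{-1}\circ S_1,\quad A=\frac{\nu_1-\nu_0}{\tau_0},\quad B=\frac{\tau_1}{\tau_0}.
\end{equation}
If group 1 is fully reported, then $h$ and $T_1$ are affine. The lemma then gives a closed-form test at every outcome cutoff $y'$.

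\paragraph{A complete criterion}
We order tuples lexicographically, that is, by their first differing entry. Let $(\sigma_g,a_g)$ be the largest of the pairs $(\sigma_{g,s},a_{g,s})$ in group $g$, and let $\pi_g$ be the total $p_g$-probability of the patterns that attain it. Put $\kappa_g=\sigma_g/\tau_g$ and $\lambda_g=\tau_g^2\log\pi_g$. The \emph{tail signature} of group $g$ is
\[
K_g=\big(\kappa_g,\;\; a_g-\kappa_g\nu_g,\;\; \lambda_g,\;\; \lambda_g\nu_g,\;\; -\lambda_g\tau_g^2\big).
\]
The \emph{net weight} of a pair $(\sigma,a)$ is the weight of the component $\mathcal N(a,\sigma^2)$ in the score distribution of group 0 minus its weight in that of group 1.

\begin{theorem}[Over-selection in the general Gaussian model]\label{thm:main}
In the setting of Section~\ref{sec:setup}, the following hold.
\begin{enumerate}
\item \textbf{Different signatures:} If $K_0\ne K_1$, the group with the larger signature is over-selected at high thresholds.
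\item \textbf{Equal outcome distributions:} If $(\nu_0,\tau_0)=(\nu_1,\tau_1)$, consider the largest pair $(\sigma,a)$ with nonzero net weight. At high thresholds, $\Delta(0,C)$ has the sign of this net weight. If there is no such pair, $\Delta(0,C)=0$ for all $C$.
\item \textbf{Remaining case:} If neither hypothesis holds, $\Delta(0,C)=0$ for all $C$.
\end{enumerate}
\end{theorem}

The theorem covers every parameter value, including all ties. Its first comparison is between the largest score standard deviations in the two groups, each measured relative to that group's outcome standard deviation. When this comparison is strict, Proposition~\ref{prop:explicit} in the appendix gives an explicit threshold beyond which the conclusion holds. The proof does not use \eqref{eq:ols}, so the theorem also applies to regularized or otherwise adjusted linear scores.

\paragraph{Blocks of features}
Private insurance can hide many health fields at once. For this case we obtain a closed form in the true parameters. Write $U$ for the first $k$ coordinates and $W$ for the others.

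\begin{corollary}\label{cor:block}
Let both groups have features $\mathcal N(\mu,\Sigma)$. Suppose that in group $g$ the block $U$ is fully reported with probability $m^g$ and otherwise set to zero, where $m^0<m^1$. Put $m=r_0m^0+r_1m^1$ and $\Pi=\Sigma_{UW}\Sigma_{WW}^{-1}\Sigma_{WU}$. Then
\[
\hat\beta_U=\big(\Sigma_{UU}-m\Pi+(1-m)\mu_U\mu_U^T\big)^{-1}(\Sigma_{UU}-\Pi)\beta_U .
\]
At high thresholds, group 0 is over-selected if
\[
\hat\beta_U^T(\Sigma_{UU}-2m\Pi)\hat\beta_U+2\hat\beta_U^T(\Pi\beta_U+\Sigma_{UW}\beta_W)<0,
\]
and under-selected if this expression is positive.
\end{corollary}

For $k=1$, dividing by $2\hat\beta_1\beta_1>0$ recovers \cite[Corollary 7]{ALC}.

\paragraph{Differences in group means}
For a given fitted score and given sets of possible patterns, reporting probabilities first enter the signature in its third entry. Group means enter in the second.

\begin{corollary}\label{cor:means}
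Suppose $\Sigma_0=\Sigma_1$. Assume that a unique pattern $s^*$ has the largest score variance among those that occur, and that it occurs in both groups. Put $v=s^*\odot\hat\beta-\kappa_0\beta$.
\begin{enumerate}
\item If $v^T(\mu_0-\mu_1)\neq0$, then $\Delta(0,C)$ has the sign of $v^T(\mu_0-\mu_1)$ at high thresholds.
\item Let $\mu_0=\mu_1$ and $v\ne0$. For all sufficiently small $\varepsilon>0$, replacing $\mu_0$ by $\mu_0+\varepsilon v$ and refitting makes group 0 over-selected at high thresholds. Replacing it by $\mu_0-\varepsilon v$ makes group 0 under-selected.
\end{enumerate}
\end{corollary}

Consider the one-feature model of \cite{ALC} with both reporting rates in $(0,1)$. In either of its two cases, an arbitrarily small difference in means can reverse the conclusion, unless $s^*\odot\hat\beta$ is a positive multiple of $\beta$. A smaller difference pushes this reversal further into the tail.

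\paragraph{Beyond Gaussian features}
Now let $Z\mid G=g$ have any positive density with finite second moments. Let $S_{g,s}$ be the survival function of $\hat Y$ given $G=g$ and $\xi=s$. Assume that there are $\theta_g\ge0$ and $\rho_{g,s}\in(0,\infty)$ such that, as $\varepsilon\to0$,
\begin{equation}\label{eq:rv}
\frac{R_g^{-1}(c\varepsilon)}{R_g^{-1}(\varepsilon)}\to c^{-\theta_g}\ \text{ for every }c>0,
\qquad
\frac{S_{g,s}^{-1}(\varepsilon)}{R_g^{-1}(\varepsilon)}\to\rho_{g,s}.
\end{equation}
For example, multivariate Student features with $\gamma>2$ degrees of freedom have $\theta_g=1/\gamma$ and $\rho_{g,s}=\sigma_{g,s}/\tau_g$. Finite Gaussian mixtures satisfy \eqref{eq:rv} with $\theta_g=0$. The two groups may belong to different families.

\begin{proposition}\label{prop:tails}
Under \eqref{eq:rv}, define
\[
\kappa_g=\Big(\sum_sp_g(s)\rho_{g,s}^{1/\theta_g}\Big)^{\theta_g}\ \text{ if }\theta_g>0,\qquad
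\kappa_g=\max_s\rho_{g,s}\ \text{ if }\theta_g=0 .
\]
If $\kappa_0\ne\kappa_1$, the group with the larger value is over-selected at high thresholds.
\end{proposition}

\paragraph{Take-away}
With light tails, the leading effect of under-reporting on a given score depends on which patterns can occur. With heavy tails, it also depends on how often they occur. In both cases the effect must be measured against each group's own outcome distribution.

\section{Impact on selection rates across thresholds}\label{sec:all}

\paragraph{The number of turning points}
When there is only one turning point, its location and the tail behavior determine the direction of the disparity at every selection rate. The next result shows how far this extends.

\begin{theorem}[Turning points]\label{thm:turn}
In the setting of Section~\ref{sec:setup}, the following hold.
\begin{enumerate}
\item \textbf{Shared feature distribution:} If $Z\perp G$, there are at most $2N-3\le2^{k+1}-3$ turning points. For every $k\ge1$, the value $2^{k+1}-3$ is attained with $d=k+1$, independent reporting, and $m_j^0<m_j^1$ for all $j\le k$.
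\item \textbf{One fully reported group:} If group 1 is fully reported, there are at most $2N-1\le2^{k+1}-1$ turning points. For every $k\ge1$, the value $2^{k+1}-1$ is attained with $d=k+1$.
\item \textbf{General case:} There are at most $N^{c_0}$ turning points, where $c_0$ is an absolute constant. Hence the maximum over all models with $k$ under-reported features is $2^{\Theta(k)}$.
\end{enumerate}
\end{theorem}

Taking $N=2$ in the first part recovers the single turning point of \cite{ALC} and extends it to blocks. With two independently reported features there can already be five, even though the same group has more under-reporting in both. The second part shows that one feature can produce three turning points once feature distributions differ. Its extremal examples use dependent reporting indicators for $k\ge2$. None of the bounds depends on the number of correctly recorded features.

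\paragraph{Computing the direction}
Theorem~\ref{thm:main} can be applied by listing the $N$ patterns. Under independent reporting this list can be exponentially longer than the description of the model. The following result rules out an efficient general substitute, unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:hard}
Given rational $\Sigma$ and $\beta$, deciding whether group 0 is over-selected at high thresholds is both NP-hard and coNP-hard. This holds with equal group sizes, features $\mathcal N(0,\Sigma)$ in both groups, $d=k+1$, and independent reporting with $m_j^0=1/3$ and $m_j^1=2/3$ for all $j\le k$.
\end{proposition}

\section{Discussion}

We have determined the direction of the excess selection rate at high thresholds for Gaussian features with arbitrary group moments and reporting patterns. The variance comparison of \cite{ALC} survives as the first term of the criterion, after normalization within each group. The single turning point and the short formula survive for one block of features with a shared distribution, but not in general. An audit should therefore be carried out at the selection rate that will be used in practice.

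Our results have limits. They concern population-level linear scores, and reporting that is independent of the features within each group. When two signatures are close, the high-threshold regime may begin at very small selection rates. The examples with many turning points are worst cases, and most of their reversals are small. Indeed, $\Delta(0,\cdot)$ is a difference of two increasing functions with values in $[0,1]$, so it can swing between $\varepsilon$ and $-\varepsilon$ at most $1/\varepsilon$ times. Finally, we have not optimized $c_0$. Whether the number of turning points is always $O(N)$ remains open.

\section*{Research ethics and social impact}

This work is theoretical and uses no personal data. Whether over-selection harms or helps a group depends on what follows selection. Our worst-case examples do not contradict the empirical finding of \cite{ALC} that under-reporting usually increased disparities in the datasets studied there.

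\appendix

\section{Summary of assumptions}

\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Result} & \textbf{Features} & \textbf{Needs $Z\perp G$} & \textbf{Under-reporting}\\ \hline
Proposition 6 and Corollary 7 of \cite{ALC} & Gaussian & yes & one feature\\ \hline
Theorems~\ref{thm:main} and \ref{thm:turn}(3) & Gaussian & no & arbitrary\\ \hline
Corollary~\ref{cor:block} & Gaussian & yes & one block\\ \hline
Proposition~\ref{prop:tails} & condition \eqref{eq:rv} & no & arbitrary\\ \hline
Theorem~\ref{thm:turn}(1) & Gaussian & yes & arbitrary\\ \hline
Theorem~\ref{thm:turn}(2) & Gaussian & no & one group only\\ \hline
\end{tabular}
\end{center}

\section{Additional theorems}

\begin{proposition}[An explicit high threshold]\label{prop:explicit}
In the setting of Theorem~\ref{thm:main}, suppose $\kappa_0>\kappa_1$. Put $w=\sqrt{-2\log\pi_0}$ and $\bar a_1=\max_sa_{1,s}$. Then $\Delta(0,C)>0$ whenever $C<r_0R_0(y^*)+r_1R_1(y^*)$, where
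\[
y^*=\max\Big\{\nu_1,\ \nu_0+\tau_0w,\ \frac{\bar a_1-a_0+\kappa_0\nu_0-\kappa_1\nu_1+\sigma_0w}{\kappa_0-\kappa_1}\Big\}.
\]
\end{proposition}

The next lemma lets us design the score distributions first and then find true parameters for which least squares produces them. When $d=k+1$, we identify a pattern with its first $k$ entries.

\begin{lemma}[Realization]\label{lem:real}
Let $q$ be a polynomial of degree at most two on $\{0,1\}^k$. There is a constant $V$, depending only on $q$, with the following property. For any $L\in\R^k$, any group sizes, and any pattern laws under which every feature is sometimes reported, there is a Gaussian model with $d=k+1$ and $Z\perp G$ such that
\[
a_{g,s}=L^Ts,\qquad \sigma_{g,s}^2=V+q(s)>0\qquad\text{for all }g,s.
\]
For rational data and independent reporting, its parameters are rational and computable in polynomial time.
\end{lemma}

We also use two published bounds on real zeros.

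\begin{theorem}[Kalai, Moitra and Valiant \cite{KMV}]\label{thm:kmv}
A nontrivial linear combination of $M$ univariate Gaussian densities with distinct variances has at most $2M-2$ real zeros.
\end{theorem}

\begin{theorem}[{See \cite[Lemma 5 and Theorem 8]{KPT}}]\label{thm:kpt}
Let $F_1,\dots,F_M$ be linearly independent analytic functions on $\R$. For each $j\le M$, the Wronskian $\det(F_i^{(l-1)})_{i,l\le j}$ is not identically zero. If it has $z_j$ distinct real zeros, then every nontrivial linear combination of the $F_i$ has at most $M(1+\sum_jz_j)-1$ distinct real zeros.
\end{theorem}

\section{Proofs}\label{app:proofs}

\paragraph{Gaussian tails}
Integrating $\phi(z+c)=\phi(z)e^{-cz-c^2/2}$ over $z\ge x$ gives
\begin{equation}\label{eq:shift}
\bar\Phi(x+c)\le e^{-cx-c^2/2}\,\bar\Phi(x)\qquad(c\ge0).
\end{equation}
If $(\sigma',a')<(\sigma,a)$ lexicographically, then $(t-a')/\sigma'\ge(t-a)/\sigma+c$ for some $c>0$ and all large $t$. By \eqref{eq:shift}, the ratio of the two Gaussian tails then decays exponentially in $t$. Consequently, a finite sum $\sum_iw_i\bar\Phi((t-a_i)/\sigma_i)$ with distinct pairs has, for large $t$, the sign of the weight of the largest pair with $w_i\ne0$.

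Suppose in addition that $\sum_iw_i=0$. The sum then equals $-\sum_iw_i\bar\Phi((a_i-t)/\sigma_i)$, and the same argument applies at $-\infty$. We obtain the following fact.
\begin{quote}
$(\ast)$ If the weights sum to zero, and one component has strictly the largest variance and weight $w\neq0$, then the sum has the sign of $w$ near $+\infty$ and the sign of $-w$ near $-\infty$.
\end{quote}

\paragraph{Lemma~\ref{lem:compare}}
Write $t_g=T_g(y')$. Then $\sum_gr_gS_g(t_g)=C=\sum_gr_gS_g(\tilde y)$. If $t_0=t_1$, then $\tilde y=t_0$. Otherwise, strict monotonicity forces $\tilde y$ to lie strictly between $t_0$ and $t_1$. In both cases $\Delta(0,C)=S_0(\tilde y)-S_0(t_0)$ has the sign of $t_0-t_1$. So does $D(t_1)=S_0(t_1)-S_0(t_0)$. Finally, $C\mapsto T_1(y')$ is a decreasing bijection $(0,1)\to\R$. \qed

\paragraph{Theorem~\ref{thm:main}}
We expand $T_g(y)$ as $y\to\infty$, dropping the index $g$. Put
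\[
u=\frac{y-\nu}{\tau},\qquad x=\frac{T(y)-a}{\sigma},\qquad \ell=\log\pi .
\]
Both $u$ and $x$ tend to infinity. By the tail comparison above, the identity $S(T(y))=R(y)$ reads $\pi\bar\Phi(x)(1+O(e^{-cx}))=\bar\Phi(u)$ for some $c>0$. With $H=-\log\bar\Phi$, this becomes
\[
H(x)-H(u)=\ell+O(e^{-cx}).
\]
The standard expansion of Mills' ratio gives $H'(z)=z+z^{-1}+O(z^{-3})$. Hence $\delta=x-u$ is $O(1/\min(x,u))$, and therefore $O(1/u)$. Integrating $H'$ from $u$ to $u+\delta$ gives
\[
u\delta+\frac{\delta^2}{2}+\frac\delta u=\ell+O(u^{-4}).
\]
It follows first that $\delta=\ell/u+O(u^{-3})$. Substituting this in the second and third terms yields $\delta=\ell/u-(\ell+\ell^2/2)/u^3+O(u^{-5})$. Since $T(y)=a+\sigma(u+\delta)$, $\sigma=\kappa\tau$ and $\lambda=\tau^2\ell$,
\begin{align*}
T(y)&=a+\kappa(y-\nu)+\frac{\kappa\lambda}{y-\nu}-\frac{\kappa(\lambda\tau^2+\lambda^2/2)}{(y-\nu)^3}+O(y^{-5})\\
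&=\kappa y+(a-\kappa\nu)+\frac{\kappa\lambda}{y}+\frac{\kappa\lambda\nu}{y^2}+\frac{\kappa(\lambda\nu^2-\lambda^2/2-\lambda\tau^2)}{y^3}+O(y^{-4}).
\end{align*}

For the first claim, suppose the signatures first differ in entry $i$. If $i\le4$, the two expansions first differ in their $i$-th coefficient, and in the same direction because $\kappa_g>0$. If $i=5$, then $\kappa$, $\lambda$ and $\lambda\nu$ agree across groups. So does $\lambda\nu^2$, since either $\lambda=0$ or $\nu_0=\nu_1$. The fifth coefficients therefore differ by $\kappa$ times the difference of the fifth entries. In every case, $T_0(y)-T_1(y)$ eventually has the sign of the first nonzero entry of $K_0-K_1$. As $y'\to\infty$ when $C\to0$, Lemma~\ref{lem:compare} gives the claim.

For the second claim, $R_0=R_1$ implies $D=S_0-S_1$. This is the sum of Gaussian survival functions whose coefficients are the net weights. The tail comparison and Lemma~\ref{lem:compare} give the claim.

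For the third claim, let $K_0=K_1$ and $(\nu_0,\tau_0)\ne(\nu_1,\tau_1)$. If the common value of $\lambda$ were nonzero, the last two entries would give $\nu_0=\nu_1$ and $\tau_0=\tau_1$. Hence $\lambda=0$ and $\pi_0=\pi_1=1$. Each score distribution is then a single Gaussian, so $T_g(y)=\kappa_gy+a_g-\kappa_g\nu_g$ exactly. The first two entries give $T_0=T_1$. \qed

\paragraph{Corollary~\ref{cor:block}}
The covariance matrix of $X_U$ is $m\Sigma_{UU}+m(1-m)\mu_U\mu_U^T$, and its covariance with $Z$ is $m$ times that of $Z_U$. After dividing the first block by $m$, the normal equations are
\begin{align*}
\big(\Sigma_{UU}+(1-m)\mu_U\mu_U^T\big)\hat\beta_U+\Sigma_{UW}\hat\beta_W&=\Sigma_{UU}\beta_U+\Sigma_{UW}\beta_W,\\
m\Sigma_{WU}\hat\beta_U+\Sigma_{WW}\hat\beta_W&=\Sigma_{WU}\beta_U+\Sigma_{WW}\beta_W .
\end{align*}
The second gives $\Sigma_{UW}\hat\beta_W=\Sigma_{UW}\beta_W+\Pi(\beta_U-m\hat\beta_U)$. Inserting this in the first gives the formula for $\hat\beta_U$. The inverse exists because $\Sigma_{UU}-m\Pi\succeq\Sigma_{UU}-\Pi\succ0$.

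The score variance of a complete record minus that of an incomplete record is $\hat\beta_U^T\Sigma_{UU}\hat\beta_U+2\hat\beta_U^T\Sigma_{UW}\hat\beta_W$, which equals the expression in the statement. Incomplete records have net weight $m^1-m^0>0$, and complete records have the opposite net weight. Apply Theorem~\ref{thm:main}(2). \qed

\paragraph{Corollary~\ref{cor:means}}
We have $\kappa_0=\kappa_1$, and the second entries of the signatures differ by $v^T(\mu_0-\mu_1)$. This proves the first claim. For the second, $\hat\beta$ is continuous in $\mu_0$ by \eqref{eq:ols}. For small $\varepsilon$, all pattern variances stay positive, $s^*$ remains their unique maximizer, and the refitted version of $v$ is $v+o(1)$. The second entries then differ by $\pm\varepsilon(\|v\|^2+o(1))$. \qed

\paragraph{Proposition~\ref{prop:tails}}
By Lemma~\ref{lem:compare}, it suffices to show that $T_g(y)/y\to\kappa_g$. Dropping $g$ and setting $\varepsilon=R(y)$, this says $S^{-1}(\varepsilon)/R^{-1}(\varepsilon)\to\kappa$. Recall that $S=\sum_sp(s)S_s$.

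If $\theta>0$, put $c_s=(\rho_s/\kappa)^{1/\theta}$. Then $\sum_sp(s)c_s=1$, so for small $\varepsilon$,
\[
\min_sS_s^{-1}(c_s\varepsilon)\le S^{-1}(\varepsilon)\le\max_sS_s^{-1}(c_s\varepsilon).
\]
By \eqref{eq:rv}, each ratio $S_s^{-1}(c_s\varepsilon)/R^{-1}(\varepsilon)$ tends to $\rho_sc_s^{-\theta}=\kappa$.

If $\theta=0$, the inequalities $\max_sp(s)S_s\le S\le\max_sS_s$ give
\[
\max_sS_s^{-1}\big(\varepsilon/p(s)\big)\le S^{-1}(\varepsilon)\le\max_sS_s^{-1}(\varepsilon).
\]
After division by $R^{-1}(\varepsilon)$, both bounds tend to $\max_s\rho_s$. \qed

\paragraph{Proposition~\ref{prop:explicit}}
Let $y>y^*$ and $u_g=(y-\nu_g)/\tau_g$. Since $u_1\ge0$, we have $S_1(\bar a_1+\sigma_1u_1)\le\bar\Phi(u_1)$, and so $T_1(y)\le\bar a_1+\sigma_1u_1$. Since $u_0\ge w$, inequality \eqref{eq:shift} gives
\[
\bar\Phi(u_0)\le\pi_0\bar\Phi(u_0-w)\le S_0\big(a_0+\sigma_0(u_0-w)\big),
\]
and so $T_0(y)\ge a_0+\sigma_0(u_0-w)$. The third term in $y^*$ ensures that this lower bound exceeds the upper bound on $T_1(y)$. The condition on $C$ says $y'>y^*$, and Lemma~\ref{lem:compare} applies. \qed

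\paragraph{Lemma~\ref{lem:real}}
Using $s_j^2=s_j$, write $q(s)=q(0)+s^TQs$ with $Q$ symmetric. Let $\omega=1+\sum_{i,j}|Q_{ij}|$, and give both groups the parameters
\[
\mu=\begin{pmatrix}L\\0\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}Q+\omega I&-\frac\omega2\mathbf 1\\[2pt]-\frac\omega2\mathbf 1^T&k\omega^2\end{pmatrix}.
\]
We have $Q+\omega I\succeq I$, and the Schur complement of this block is at least $3k\omega^2/4$. So $\Sigma$ is positive definite. Since $Z\perp\xi$, the matrix $\Sigma_{XZ}=\diag(\mathbb E\xi)\Sigma$ is invertible. Set $\beta=\Sigma_{XZ}^{-1}\Sigma_X\mathbf 1$, so that $\hat\beta=\mathbf 1$, and choose $\alpha$ so that $\hat\alpha=0$. Pattern $s$ then has score mean $L^Ts$ and variance
\[
s^T(Q+\omega I)s-\omega\mathbf 1^Ts+k\omega^2=q(s)+V,\qquad V=k\omega^2-q(0).
\]
The construction uses only the first two moments of $\xi$ and rational linear algebra. \qed

\paragraph{Theorem~\ref{thm:turn}, upper bounds in (1) and (2)}
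Suppose $D$ is a linear combination of $M$ Gaussian survival functions and alternates in sign at $t_0<\dots<t_n$, where $n\ge1$. Since $D(\pm\infty)=0$, the mean value theorem gives $n+2$ points at which $D'$ alternates in sign: one before $t_0$, one in each gap, and one after $t_n$. These strict signs survive a small perturbation that makes all variances distinct. Theorem~\ref{thm:kmv} then gives $n+1\le2M-2$, that is, $n\le2M-3$.

If $Z\perp G$, then $D=S_0-S_1$ and the groups share their components, so $M\le N$. If group 1 is fully reported, then $h$ in \eqref{eq:D} is affine, so $M\le N+1$. \qed

\paragraph{Theorem~\ref{thm:turn}, attainment in (1)}
We add one feature at a time. Each new feature places two oscillating functions far apart, and creates two more sign changes between them and one in a tail.

Apply Lemma~\ref{lem:real} with
\[
q(s)=\frac{s_1}{2}-\sum_{i=1}^{k-1}(s_i-s_{i+1})^2,\qquad m_j^1=\frac12,\qquad m_j^0=\frac12-\varepsilon_j .
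\]
The numbers $\varepsilon_j\in(0,1/2)$ and $L_j$ will be chosen in turn. They do not affect $V$. We use two properties of $q$.
\begin{enumerate}
\item[(a)] For $j\ge2$ and fixed $s_j,\dots,s_k$, the unique maximizer over the earlier entries has $s_1=\dots=s_j$. Any other choice loses at least $1$ in the sum and gains at most $1/2$ in the first term.
\item[(b)] For fixed $s_{j+1},\dots,s_k$, the maximizer over $s_1,\dots,s_j$ is unique, and is all zeros or all ones. By (a) these are the only candidates, and their values differ by an odd multiple of $1/2$.
\end{enumerate}
For $1\le j\le k$ and $w\in\{0,1\}^{k-j}$, define
\[
S^g_{j,w}(t)=\sum_{s\in\{0,1\}^j}\ \prod_{i\le j}(m_i^g)^{s_i}(1-m_i^g)^{1-s_i}\ \bar\Phi\Bigg(\frac{t-\sum_{i\le j}L_is_i}{\sqrt{V+q(s,w)}}\Bigg),
\]
and put $D_{j,w}=S^0_{j,w}-S^1_{j,w}$. The weights in $D_{j,w}$ sum to zero. The all-zeros term has positive weight and the all-ones term has negative weight. We show by induction that the parameters with index at most $j$ can be chosen so that every $D_{j,w}$ has at least $n_j=2^{j+1}-3$ sign changes. For $j=k$, this function is $D$.

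For $j=1$, take $\varepsilon_1=1/4$ and $L_1=0$. By (b) and $(\ast)$, each $D_{1,w}$ has a sign change.

Let $j\ge2$ and fix $w$. Write $F_b=D_{j-1,(b,w)}$ and $P_b=S^0_{j-1,(b,w)}$ for $b\in\{0,1\}$. Splitting according to $s_j$ gives
\begin{equation}\label{eq:rec}
D_{j,w}(t)=\tfrac12F_0(t)+\tfrac12F_1(t-L_j)+\varepsilon_j\big(P_0(t)-P_1(t-L_j)\big).
\end{equation}
By (a) and $(\ast)$, the function $F_0$ is negative near $-\infty$ and positive near $+\infty$, while $F_1$ has the opposite signs. Take alternating sequences from the induction hypothesis and extend them into the tails if necessary. We obtain two finite increasing sequences, each with at least $n_{j-1}$ alternations:
\begin{itemize}
\item points $x_i$ at which $F_0$ alternates, starting negative and ending positive;
\item points $z_i$ at which $F_1$ alternates, starting positive and ending negative.
\end{itemize}
Choose $\varepsilon_j>0$ smaller than a quarter of every $|F_0(x_i)|$ and $|F_1(z_i)|$, for all of the finitely many $w$. The last term of \eqref{eq:rec} is at most $\varepsilon_j$ in absolute value, and $F_0,F_1$ vanish at $\pm\infty$. Hence, for all large $L_j$, the function $D_{j,w}$ has the sign of $F_0(x_i)$ at $x_i$ and the sign of $F_1(z_i)$ at $L_j+z_i$. Moreover, $D_{j,w}(L_j/2)\to-\varepsilon_j$ as $L_j\to\infty$. Fix $L_j$ large enough for all $w$. From left to right, $D_{j,w}$ then takes the signs
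\[
\underbrace{-\ \cdots\ +}_{\text{at the }x_i}\qquad\underbrace{-}_{\text{at }L_j/2}\qquad\underbrace{+\ \cdots\ -}_{\text{at the }L_j+z_i}.
\]
This sequence has at least $2n_{j-1}+2$ alternations and is negative at both ends. By (b) and $(\ast)$, the function $D_{j,w}$ is positive in one of its tails, which adds another. The total is at least $2n_{j-1}+3=n_j$. \qed

\paragraph{Theorem~\ref{thm:turn}, attainment in (2)}
Let $N=2^k$ and $L_j=2^{j-1}$, so that $s\mapsto L^Ts$ is a bijection from $\{0,1\}^k$ to $\{0,\dots,N-1\}$. Let $\zeta\sim\mathcal N(N-1,1)$, and let $[\zeta]$ be the element of this set nearest to $\zeta$. Choose $p_0$ so that $L^T\xi_U$ has the law of $[\zeta]$ in group 0. Group 1 is fully reported, and $r_0=r_1=1/2$.

For $\eta>0$, let $Z_U\sim\mathcal N(L,\eta^2I)$ in both groups. Given $G$, let $Z_{k+1}$ be an independent centered Gaussian, with variance $\eta^2$ in group 0 and variance $1$ in group 1. It is uncorrelated with both $X_U$ and $Z_U$. With $m=\mathbb E[\xi_U]$, we have $\Sigma_{X_UZ_U}=\eta^2\diag(m)$. The choice
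\[
\beta_U=\eta^{-2}\diag(m)^{-1}\Sigma_{X_U}\mathbf 1,\qquad\beta_{k+1}=1
\]
therefore gives $\hat\beta=\mathbf 1$. Choose $\alpha$ so that $\hat\alpha=0$.

Now let $\eta\to0$. We have $\eta^2m^T\beta_U=\Var(\mathbf 1^TX_U)\ge\Var(L^T\xi_U)>0$, and the lower bound does not depend on $\eta$. Hence $\eta\|\beta_U\|\to\infty$. In \eqref{eq:D},
\[
A=0,\qquad B^2=\frac{\eta^2\|\beta_U\|^2+1}{\eta^2\|\beta_U\|^2+\eta^2}\to1,\qquad h(t)=\frac{t-(N-1)}{\sqrt{1+k\eta^2}} .
\]
The score in group 0 converges in law to $[\zeta]$. So $D(t)\to P([\zeta]\ge t)-P(\zeta\ge t)$ at every non-integer $t$. For each $i\in\{0,\dots,N-1\}$, this limit is positive at $i-1/4$ and negative at $i+1/4$. For small $\eta$, the function $D$ thus has at least $2N-1$ sign changes. \qed

\paragraph{Theorem~\ref{thm:turn}, part (3)}
Let $f_g=-S_g'>0$. Call a function on an interval \emph{simple} if the interval splits into $N^{O(1)}$ subintervals and points, on each of which the function has constant sign in $\{-1,0,1\}$. Call it \emph{elementary} if it is a ratio of polynomials of degree $O(1)$ in $f_0,f_1$ and their first $O(1)$ derivatives, with a denominator that does not vanish on the interval. The coefficients may be arbitrary reals. The argument uses a fixed list of expressions and a fixed number of rounds of subdivision, so all implied constants are absolute. We will show that $D$ is simple.

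\emph{Step 1: Rules.} Products of simple functions are simple. To show that a function is simple, we may split its domain into $N^{O(1)}$ pieces and treat the interior of each separately. We use three further rules.
\begin{enumerate}
\item[(R1)] If $F'$ is simple, so is $F$. On each piece, $F$ is constant or strictly monotone.
\item[(R2)] Elementary functions are simple. The numerator has the form $\sum_{i\le M}P_ie^{Q_i}$, with $M=N^{O(1)}$ and polynomials satisfying $\deg P_i=O(1)$ and $\deg Q_i\le2$. If it is not identically zero, rewrite it in a basis chosen from its summands. The $l$-th derivative of $P_ie^{Q_i}$ is $e^{Q_i}$ times a polynomial of degree at most $\deg P_i+l$. Each Wronskian in Theorem~\ref{thm:kpt} is therefore an exponential times a nonzero polynomial of degree $O(M^2)$. The numerator has $O(M^4)$ zeros.
\item[(R3)] If $P,Q,H$ are elementary and $H>0$, then $P+Q\sqrt H$ is simple. Its sign is determined by the signs of $P$, $Q$ and $P^2-Q^2H$.
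\end{enumerate}

\emph{Step 2: Removing the quantile function.} The function $h$ is smooth and strictly increasing, with $h'=f_1/\phi(h)$. Let $w$ be smooth on an interval. We claim that $h-w$ is simple if either $w'\le0$ throughout, or $w'>0$ throughout and
\[
J_w=\frac{f_1'}{f_1}+ww'-\frac{w''}{w'}
\]
is simple. In the first case $h-w$ is strictly increasing. In the second, $h-w$ has the sign of $\bar\Phi(w)-S_1$. The derivative of the latter is $f_1-\phi(w)w'$. This has the sign of $\log f_1-\log\phi(w)-\log w'$, whose derivative is $J_w$. Two applications of (R1) prove the claim.

\emph{Step 3: Differentiating $D$.} By \eqref{eq:D}, $D'=-f_0+Bf_1\phi(A+Bh)/\phi(h)$. With $\Lambda=\log(f_0/f_1)$, this has the sign of
\[
E=\log B+\tfrac12h^2-\tfrac12(A+Bh)^2-\Lambda .
\]
By (R1), it suffices to show that $E$ is simple. Note that $\Lambda'$ is elementary.

\emph{Step 4: The case $B=1$.} If $A=0$, then $E=-\Lambda$ is simple by (R1) and (R2). Otherwise $E=-A(h-w)$ with $w=-A/2-\Lambda/A$. Since $w'$ is elementary, we may assume that it has constant sign. By Step 2, only $w'>0$ needs attention. There,
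\[
\frac{J_w}{w'}=w+\frac1{w'}\Big(\frac{f_1'}{f_1}-\frac{w''}{w'}\Big)
\]
has an elementary derivative. So $J_w$ is simple, and Step 2 applies.

\emph{Step 5: The case $B\ne1$.} Completing the square gives
\[
E=\frac{1-B^2}{2}\big((h-b)^2-\Psi\big),\qquad b=\frac{AB}{1-B^2},
\]
where $\Psi$ is an affine function of $\Lambda$. Both $\Psi'$ and $\Psi$ are simple, so we may assume that they have constant sign. If $\Psi\le0$, the bracket is positive except at one point at most. If $\Psi>0$, it is the product of the two functions $h-b-v$ with $v=\pm\sqrt\Psi$. Fix one choice of $v$. Its derivative $v'=\Psi'/(2v)$ has constant sign. By Step 2, it remains to show that $J_{b+v}$ is simple when $v'>0$.

In this case $\Psi'\neq0$, and $x=1/v$ is strictly monotone and of constant nonzero sign. Using $v''/v'=\Psi''/\Psi'-\Psi'/(2v^2)$, we find
\[
\frac{2J_{b+v}}{\Psi'}=x^2+bx+1+\frac2{\Psi'}\Big(\frac{f_1'}{f_1}-\frac{\Psi''}{\Psi'}\Big)=\Big(x+\frac b2\Big)^2-H,
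\]
where
\[
H=\frac{b^2}4-1-\frac2{\Psi'}\Big(\frac{f_1'}{f_1}-\frac{\Psi''}{\Psi'}\Big)
\]
is elementary. We may assume that $H$ has constant sign. If $H\le0$, then $(x+b/2)^2-H$ is positive except at one point at most. If $H>0$, it is the product of the two functions $x-\chi$ with $\chi=-b/2\pm\sqrt H$.

Fix one choice of $\chi$. By (R3), we may assume that $\chi$ has constant sign. If $\chi$ is zero or has the sign opposite to $x$, then $x-\chi$ has constant sign. Otherwise, the identity
\[
\chi^{-2}-\Psi=\frac{(x-\chi)(x+\chi)}{x^2\chi^2}
\]
shows that it suffices to prove that $\chi^{-2}-\Psi$ is simple. Its derivative is $-\chi^{-3}(2\chi'+\Psi'\chi^3)$. Since $2\chi'=\pm(H'/H)\sqrt H$, the last factor has the form $P+Q\sqrt H$ with $P,Q$ elementary. Rules (R3) and (R1) finish this case.

Thus $D$ is simple, and Lemma~\ref{lem:compare} gives the bound $N^{c_0}\le2^{c_0k}$. Part (1) supplies the exponential lower bound. \qed

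\paragraph{Proposition~\ref{prop:hard}}
Deciding whether a graph on $n$ vertices has an independent set of size $j$, where $1\le j\le n$, is NP-complete \cite{Karp}. Add $n$ isolated vertices, and then add $2j-1$ vertices adjacent to all others. The new graph has an odd number $k=2n+2j-1$ of vertices. Its independence number $\iota$ exceeds the original one by $n$, so the answer is yes exactly when $\iota>k/2$.

Let $\mathcal E$ be the new edge set, and apply Lemma~\ref{lem:real} with $L=0$ and
\[
q(s)=\sum_is_i-2\sum_{\{i,l\}\in\mathcal E}s_is_l .
\]
If the support of $s$ contains an edge, removing an endpoint increases $q$. The patterns of largest variance are therefore exactly the maximum independent sets. For each of them, $p_0(s)/p_1(s)=2^{k-2\iota}\ne1$. By Theorem~\ref{thm:main}(2), group 0 is over-selected at high thresholds exactly when $\iota<k/2$. This proves coNP-hardness.

Now use $q(\mathbf 1-s)$ in place of $q(s)$. The maximizers become the complements of the maximum independent sets, and the ratio becomes $2^{2\iota-k}$. Group 0 is then over-selected at high thresholds exactly when $\iota>k/2$. This proves NP-hardness. \qed

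\end{document}
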